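\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\preg}{\textup{Pseudo-Regret}}
\newcommand{\reg}{\textup{Regret}}
\newcommand{\rev}{\textup{Rev}}
\newcommand{\detV}{V^{\textup{det}}}
\newcommand{\stochV}{V^{\textup{stoch}}}

\title{Dynamic Pricing and Learning under the Bass Model:\\
Short Proofs of the Regret Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of pricing a new product for $m$ customers whose
purchases follow a stochastic Bass model with unknown parameters. Agrawal, Yin
and Zeevi gave an algorithm with regret $\tilde O(m^{2/3})$ and a lower bound of
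the same order. We give short, self-contained proofs of both results.

The upper bound follows from an exact formula for the time each sale takes and
an elementary comparison of two price curves. The original analysis uses the
fact that the optimal price curve is nonnegative. We show that this fails in
some markets, and that the original statement is false there. We prove the bound
for the original algorithm in all other markets, and the same proof covers every
market after a change to the algorithm's price floor. The lower bound follows
from one identity for expected revenue. It no longer needs the two original
restrictions on the policy, and it has a better constant.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\paragraph{\underline{Background and motivation}}
In most models of pricing with demand learning, a sale today has no effect on
tomorrow's demand curve. New products behave differently, because buyers attract
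further buyers. The standard description of this effect is the diffusion model
of Bass \cite{Bass}, to which Robinson and Lakhani \cite{RL} added prices.
Agrawal, Yin and Zeevi \cite{AYZ} asked how much revenue a seller loses by not
knowing the parameters of this model. They found that the loss is governed by the
market size $m$ and has order $m^{2/3}$. Our aim is to derive this with much less
work.

\paragraph{\underline{The model and main problem studied}}
When a fraction $x$ of the market has bought and the price is $p$, sales occur at
rate $me^{-p}(\alpha+\beta x)(1-x)$. The seller knows $m$, the horizon $T$ and a
bound $\phi\ge\alpha+\beta$. The main theorem of \cite[Section~4]{AYZ} says that,
with probability $1-\delta$, their algorithm falls short of the optimal revenue
of the deterministic model by at most
\begin{equation}
\label{eq:original}
O\Big(\kappa\, m^{2/3}\log(m)\log\frac{T}{\delta}\Big),
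\qquad
\kappa:=\phi\Big(\frac1\alpha+\frac1\beta+\frac{\beta}{\alpha^2}\Big).
\end{equation}
As in their proof, this is a statement about large $m$, and $\log T$ stands for
the price bound $\log(e+(\alpha+\beta)T)$.

\paragraph{\underline{Main contributions}}
Theorem~\ref{thm:upper} proves \eqref{eq:original}, in a form valid for every $m$
and with an absolute constant. Three observations shorten the proof.
\begin{enumerate}
\item Raising $\alpha$ or $\beta$ by $h$ moves the whole optimal price curve by
at most $\log(1+h/\alpha)$. The proof takes a few lines and no calculus. It
replaces the derivative estimates of \cite[Appendix~B]{AYZ}.
\item Every estimate the algorithm makes is a harmonic mean of true rates,
divided by an average of standard exponential variables. One inequality therefore
replaces the two separate estimator analyses of \cite[Appendix~D.1]{AYZ}.
\item Measured against the optimal curve, the time a sale takes depends only on
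the pricing error; see \eqref{eq:clock}. This gives the number of sales at once,
even when some confidence intervals for $\beta$ fail. We thus obtain the stated
probability $1-\delta$, where the argument of \cite{AYZ} gives
$1-O(\delta\log m)$.
\end{enumerate}

The statement needs one correction. It is made in \cite{AYZ} for all markets, but
the proof there takes the optimal prices to be nonnegative, and they need not be.
When they are not, the algorithm falls short by $\Omega(m)$
(Lemma~\ref{lem:negative}). We prove the bound for the original algorithm in all
the remaining markets. The same proof gives it in \emph{every} market if the
price floor $0$ is replaced by $\min\{0,1+\log x\}$.

We also reprove the lower bound (Theorem~\ref{thm:lower}). One integration by
parts (Lemma~\ref{lem:identity}) replaces the Hamilton--Jacobi--Bellman equation,
the concavity of the value function, and the comparison of deterministic with
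random arrival times in \cite[Appendices~C and~E]{AYZ}.

\paragraph{\underline{Other Related Work}}
The closest work is \cite{AYZ}, and we know of no other proof of its theorems.
The algorithm is theirs. So are the split of the regret into low prices and
missed sales, and the relative entropy comparison of two markets over about
$m^{2/3}$ sales. The optimal price curve is due to Dolan and Jeuland \cite{DJ},
and the use of a deterministic benchmark follows Gallego and van Ryzin
\cite{GvR}.

Lemma~\ref{lem:identity} is the classical sufficiency argument of Arrow and
Mangasarian (see \cite{SS}), carried out in expectation and with the remainder
terms kept. Bouhmady, Raissi and Serhani \cite{BRS} apply Arrow's theorem to the
deterministic Bass model with price bounds. Our lower bound ends with Le Cam's
two-point method \cite{Tsybakov}. Zhang, Ahn and Uichanco \cite{ZAU} study
likelihood-based pricing in a related stochastic Bass model. The only outside
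results we use are the inequalities of Markov, Doob and Pinsker and the
compensation formula for counting processes.

\section{Problem formulation and preliminaries}
\label{sec:model}

\paragraph{\underline{The stochastic model and problem primitives}}
Fix $\alpha,\beta,T>0$ and an integer $m\ge2$, and put
\[
g(x)=(\alpha+\beta x)(1-x),\qquad x_d=\frac{d-1}{m}.
\]
A policy is a predictable, locally bounded, possibly randomized price process
$\pi_t\in\mathbb R$. The number of sales $d_t$ starts at $0$ and has intensity
$\lambda_t=me^{-\pi_t}g(X_{t-})$, where $X_t=d_t/m$. Equivalently, the sale times
$0=\tau_0<\tau_1<\dots<\tau_m$ are determined by
\begin{equation}
\label{eq:model}
\int_{\tau_{d-1}}^{\tau_d}e^{-\pi_t}\,dt=\frac{E_d}{m\,g(x_d)},
\end{equation}
where $E_1,\dots,E_m$ are independent exponential variables of mean one. We
continue every policy beyond time $T$ so that all the $\tau_d$ are defined.
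Customer $d$ pays $p_d=\pi_{\tau_d}$, and $\rev(T)=\sum_{d\le d_T}p_d$.

\paragraph{\underline{Optimal prices under the deterministic Bass model}}
The ratio $g(x)/x$ decreases from $\infty$ to $0$ on $(0,1]$. Hence there is a
unique $X^*\in(0,1)$ with $Tg(X^*)=eX^*$. The optimal price curve and revenue of
the deterministic model are
\begin{equation}
\label{eq:curve}
p^*(x)=p^*(x,\alpha,\beta)=1+\log\frac{g(x)}{g(X^*)}=\log\frac{Tg(x)}{X^*},
\qquad
\detV=m\int_0^{X^*}p^*(x)\,dx .
\end{equation}
The upper bound needs only the following facts about this curve, which are proved
in Appendix~\ref{app:curve}.

\begin{lemma}[Range and stability of optimal prices]
\label{lem:curve}
\textup{(i)} For $0\le x\le X^*$,
\[
1+\log\frac{\alpha+\beta x}{\alpha+\beta}\le p^*(x)\le
P:=\log\big(e+(\alpha+\beta)T\big).
\]
\textup{(ii)} If $\alpha',\beta'>0$ and $0<a\le\min\{\alpha,\alpha'\}$, then for
$0\le x<1$,
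\[
\exp\big|p^*(x,\alpha',\beta')-p^*(x,\alpha,\beta)\big|
\le\Big(1+\frac{|\alpha'-\alpha|}{a}\Big)\Big(1+\frac{|\beta'-\beta|}{a}\Big).
\]
\end{lemma}

\paragraph{\underline{Pseudo-Regret}}
Let $\stochV$ be the supremum of $\bbE[\rev(T)]$ over all policies. Following
\cite{AYZ}, set
\[
\reg(T)=\stochV-\rev(T),\qquad \preg(T)=\detV-\rev(T).
\]
The next lemma, also proved in Appendix~\ref{app:curve}, computes the expected
pseudo-regret exactly. The proof of Theorem~\ref{thm:upper} does not use it.

\begin{lemma}[Revenue identity]
\label{lem:identity}
Let $r=X^*/T$, $q(t)=p^*(rt)$ and $\psi(u)=e^u-1-u\ge0$. Every policy satisfies
\[
\bbE[\preg(T)]=\bbE\sum_{d\le d_T}\psi\big(p_d-q(\tau_d)\big)
+m\beta\,\bbE\int_0^Te^{-q(t)}(X_t-rt)^2\,dt .
\]
\end{lemma}

In particular $\reg(T)\le\preg(T)$. The two differ by at most
$\beta/\alpha+P\sqrt m$ (Remark~\ref{rem:gap}), so both of our theorems carry
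over to the regret.

\paragraph{\underline{Notation conventions}}
We write $y^+=\max\{y,0\}$ and $L=\log(2/\delta)$. Constants in $O(\cdot)$ are
absolute.

\section{Algorithm Description}
\label{sec:algorithm}

\paragraph{\underline{Algorithm outline}}
We restate Algorithm~1 of \cite{AYZ}. Put
\[
\gamma=m^{-1/3},\quad n=\lfloor\gamma m\rfloor,\quad \eps=\gamma\sqrt{8L},\quad
\gamma_0=0,\quad \gamma_i=2^{i-1}\gamma\ \ (i\ge1).
\]
Let $K=O(\log m)$ be the first index with $\gamma_K\ge1/3$. Set
$k_i=\lfloor\gamma_im\rfloor$ for $i\le K$, and $k_{K+1}=m$. Epoch
$i\in\{0,\dots,K\}$ consists of the customers $k_i<d\le k_{i+1}$, and
$k_{i+1}\le3\gamma_im$ for $i\ge1$. The first $n$ customers of each epoch are
\emph{explorers} and pay $0$. Epoch $0$ has no other customers. The price changes
only at sales.

\paragraph{\underline{Estimation and price computation details}}
The explorers provide the estimates
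\[
\hat g_i=\frac{n}{m(\tau_{k_i+n}-\tau_{k_i})},\qquad
\hat\alpha=\hat g_0,\qquad
(\hat\alpha+\hat\beta_i\gamma_i)(1-\gamma_i)=\hat g_i\quad(i\ge1).
\]
The confidence radii and the safety margin are
\begin{gather*}
A=\frac{8\phi\eps}{(1-\gamma)^2},\qquad
B_i=\frac{16\phi\eps}{\gamma_i(1/3-\gamma)^2},\qquad a=\hat\alpha-A,\\
W_i=\Big(\frac2a+\frac{\hat\beta_i+B_i}{a^2}\Big)A
+\Big(\frac3a+\frac{3}{\hat\beta_i-B_i}\Big)B_i .
\end{gather*}
A non-explorer $d$ in epoch $i$ pays
\begin{equation}
\label{eq:price}
p_d=\max\Big\{f(x_d),\
\min\big\{p^*(x_d,\hat\alpha,\hat\beta_i)-W_i,\ \log(e+\phi T)\big\}\Big\}.
\end{equation}
The floor in \cite{AYZ} is $f\equiv0$. We also allow the \emph{logarithmic floor}
$f(x)=\min\{0,1+\log x\}$. If $a\le0$ or $\hat\beta_i\le B_i$, a case left open
in \cite{AYZ}, we regard the margin as infinite and post the floor.
Remark~\ref{rem:convention} covers any other choice.

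\section{Regret Upper Bound}
\label{sec:upper}

\begin{theorem}[Regret upper bound]
\label{thm:upper}
Let $\alpha+\beta\le\phi$ and $\delta\in(0,1)$. Run the algorithm either with the
floor $0$ in a market where $p^*\ge0$ on $[0,X^*]$, or with the logarithmic floor
in any market. With probability at least $1-\delta$,
\begin{equation}
\label{eq:main}
\preg(T)\le
O\Big(\kappa\,m^{2/3}\big[(P+\sqrt L)\log m+P\sqrt L\,\big]\Big).
\end{equation}
In particular, as soon as $\log m\ge\min\{P,\sqrt L\}$, we obtain
\eqref{eq:original}:
\[
\preg(T)\le
O\Big(\kappa\,m^{2/3}\log(m)\log\frac{e+(\alpha+\beta)T}{\delta}\Big).
\]
\end{theorem}

Some lower bound on $m$ is necessary for the second form
(Remark~\ref{rem:large}).

\paragraph{\underline{Proof Intuition}}
The price is constant between sales, so \eqref{eq:model} and \eqref{eq:curve}
give
\begin{equation}
\label{eq:clock}
\frac{mX^*}{T}\,\tau_N=\sum_{d\le N}e^{\,p_d-p^*(x_d)}E_d .
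\end{equation}
Thus the horizon is a budget of $mX^*$ units, and a correctly priced customer
uses one unit on average. Low prices cost revenue directly, while high prices use
up the budget. Epoch $i$ has about $\gamma_im$ customers and a pricing error of
about $\kappa\eps/\gamma_i$, so each epoch costs about $\kappa\eps m$.

\paragraph{\underline{Proof Outline}}
The three lemmas below are proved in Appendix~\ref{app:upper}. In both cases of
the theorem the floor satisfies
\begin{equation}
\label{eq:floor}
f\le p^*\ \text{on }(0,X^*],\qquad
f\ge-\log m\ \text{on }[1/m,1],\qquad
f=0\ \text{on }[1/e,1].
\end{equation}
For the logarithmic floor the first property follows from
Lemma~\ref{lem:curve}(i), since $(\alpha+\beta x)/(\alpha+\beta)\ge x$.

We always have $\preg(T)\le m(P+\log m)$. This already gives \eqref{eq:main} if
$\kappa\eps$ exceeds any fixed absolute constant. \emph{We therefore assume that
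$\kappa\eps$ is below a sufficiently small absolute constant.} Since $\kappa\ge1$,
both $\gamma\le\eps$ and $\eps$ are then small, and
\begin{equation}
\label{eq:sizes}
\gamma_K<\tfrac23,\qquad A\le\tfrac\alpha4,\qquad
A=O(\phi\eps),\qquad B_i=O(\phi\eps/\gamma_i).
\end{equation}
Call an epoch $i\ge1$ \emph{late} if $B_i\le\beta/4$, and \emph{early} otherwise.

\paragraph{Step 1 (Estimation errors).}
Let $S_k=E_1+\dots+E_k$. Let $\bar E_i$ be the average of $E_d$ over the explorers
of epoch $i$, and let $Z_i=(|\bar E_i-1|/\eps-3)^+$. The variable $Z_i$ is usually
zero. It measures how badly the $i$th confidence interval can miss.

\begin{lemma}
\label{lem:estimation}
With probability at least $1-\delta$, the following event $\cG$ occurs:
\begin{align*}
&\textup{(a) } Z_0=0; &&\textup{(b) } \textstyle\sum_{i=1}^KZ_i\le K/L;\\
&\textup{(c) } B_iZ_i\le\beta/4\text{ for all late }i;
&&\textup{(d) } S_k\le k+\eps m\text{ for all }k\le m.
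\end{align*}
On $\cG$ we have $|\hat\alpha-\alpha|\le A$ and $\alpha/2\le a\le\alpha$. Moreover
$|\bar E_i-1|\le1/2$ for $i\ge0$, and $|\hat\beta_i-\beta|\le B_i(1+Z_i)$ for
$i\ge1$.
\end{lemma}

\paragraph{Step 2 (Revenue lost to low prices).}
Let $\bar p(x)=p^*(x)$ for $x\le X^*$, and $\bar p(x)=0$ for $x>X^*$.

\begin{lemma}
\label{lem:low}
On $\cG$, $\ \sum_{d=1}^m(\bar p(x_d)-p_d)^+
=O\big(KnP+\kappa\eps m(P+\log m)\big)$.
\end{lemma}

\paragraph{Step 3 (Missed sales).}

\begin{lemma}
\label{lem:sales}
On $\cG$, $\ (mX^*-d_T)^+=O\big(\eps m+\kappa m^{2/3}K\big)$.
\end{lemma}

\paragraph{Step 4 (Adding the two losses).}
For $x\le y$ we have $g(y)/g(x)\le1+(\beta/\alpha)(y-x)$, and the jump of $\bar p$
at $X^*$ is downward. Hence $\bar p(y)\le\bar p(x)+(\beta/\alpha)(y-x)$. Split the
integral $\detV=m\int_0^1\bar p$ at $d_T/m$. Using this inequality on the first
part and $p^*\le P$ on the second gives
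\begin{equation}
\label{eq:split}
\preg(T)\le\frac\beta\alpha+\sum_{d=1}^{m}\big(\bar p(x_d)-p_d\big)^+
+P\,(mX^*-d_T)^+ .
\end{equation}
Now insert Lemmas~\ref{lem:low} and~\ref{lem:sales}. Since
$\beta/\alpha\le\kappa$, $n\le m^{2/3}$, $\eps m=m^{2/3}\sqrt{8L}$ and
$K=O(\log m)$, we get \eqref{eq:main}. If $\log m\ge\min\{P,\sqrt L\}$, then
$P\sqrt L\le(P+\sqrt L)\log m$. The second form follows because
$\sqrt L\le P+\log(1/\delta)$. \qed

\section{Regret Lower Bound}
\label{sec:lower}

\begin{theorem}[Regret lower bound]
\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Fix
$\alpha,\beta>0$ and $T=2(1+\sqrt2)e/(\alpha+\beta)$, and let
$m\ge m_0(\alpha,\beta)$. For every policy there is
$\beta'\in\{\beta,\ \alpha+2\beta\}$ such that, in the market $(\alpha,\beta')$,
\[
\bbE[\preg(T)]\ge c\Big(\frac{\alpha}{\alpha+\beta}\Big)^{2/3}m^{2/3}.
\]
\end{theorem}

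Both values of $\beta'$ lie in $[\beta,\beta+(\alpha+\beta)^2/\alpha]$, so this
contains the lower bound of \cite[Section~5]{AYZ}. That result has the smaller
factor $(\alpha/(\alpha+\beta))^{4/3}$. It also requires prices to be capped and
to stay constant between sales.

\paragraph{\underline{Proof Intuition}}
By Lemma~\ref{lem:identity}, each departure from the path $q(t)$ has a cost that
later decisions cannot recover. The two markets call for different opening
prices, and the first sales do not reveal which market the seller faces.

\paragraph{\underline{Proof Outline}}
Let $k=\lfloor(\alpha m/(\alpha+\beta))^{2/3}\rfloor$. Step~1 separates the two
optimal price paths on an interval $[0,t_0]$. Step~2 shows that the first $k$
sales have similar laws in the two markets. Step~3 uses the second term of
Lemma~\ref{lem:identity} for policies that often make fewer than $k$ sales by
time $t_0$. Step~4 uses the first term for all other policies. The details are in
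Appendix~\ref{app:lower}.

\section{Conclusions}

Both bounds become short once prices are measured against the optimal curve. The
pricing error determines the time a sale takes, by \eqref{eq:clock}, and it forces
a loss of expected revenue, by Lemma~\ref{lem:identity}. Neither proof needs the
value function. For fixed $\alpha,\beta,T,\delta$, the two bounds still differ by
a factor $\log m$.

\appendix

\section{Properties of the Deterministic Optimal Price Curve}
\label{app:curve}

\begin{proof}[Proof of Lemma~\ref{lem:curve}]
(i) For $x\le X^*$,
\[
e\,\frac{\alpha+\beta x}{\alpha+\beta}\le\frac{e\,g(x)}{g(X^*)}
\le\frac{e}{1-X^*}=e+T(\alpha+\beta X^*)\le e^P .
\]

(ii) Let $F(x)=g(x)/x=\alpha/x-\alpha+\beta(1-x)$, so that $F(X^*)=e/T$. Raise
one of the two parameters by $h\ge0$, and denote the new objects by
$\tilde g,\tilde F,\tilde X$. Then $F(x)\le\tilde F(x)\le F(x)+h/x$. Hence
$\tilde X\ge X^*$, and
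\[
\frac{\alpha}{X^*}-\frac{\alpha}{\tilde X}\le F(X^*)-F(\tilde X)
=\tilde F(\tilde X)-F(\tilde X)\le\frac{h}{\tilde X}.
\]
So $\tilde X/X^*$ lies in $[1,1+h/\alpha]$. The ratio $\tilde g(x)/g(x)$ lies in
the same interval. Therefore $p^*(x)=\log(Tg(x)/X^*)$ moves by at most
$\log(1+h/\alpha)$. Apply this to the two parameters in turn, each time starting
from the smaller of the two values.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:identity}]
From $e^{-q(t)}g(rt)=r$ we get $q'(t)=e^{-q(t)}g'(rt)$. Also $q(T)=1$. Expanding
the quadratic $g$ about $rt$ gives, for almost every $t$,
\[
\lambda_te^{\pi_t-q}=me^{-q}g(X_t)
=mr+mq'\cdot(X_t-rt)-m\beta e^{-q}(X_t-rt)^2 .
\]
Put $\ell_t=\lambda_t\psi(\pi_t-q)+m\beta e^{-q}(X_t-rt)^2\ge0$. The last display
rearranges to
\[
\pi_t\lambda_t+\ell_t=mrq+(\lambda_t-mr)(q-1)+mq'\cdot(X_t-rt).
\]
The compensation formula \cite[Chapter~II]{Bremaud} states that
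$\bbE\sum_{\tau_d\le t}h_{\tau_d}=\bbE\int_0^th_s\lambda_s\,ds$ for predictable
$h\ge0$. With $h=1$, it shows that $y(t)=m(\bbE X_t-rt)$ has
$y'=\bbE\lambda_t-mr$. The last two terms above thus have expectation
$(y\,(q-1))'$. This integrates to zero over $[0,T]$, since $y(0)=0$ and $q(T)=1$.
The term $mrq$ integrates to $\detV$. Hence
\[
\bbE\int_0^T\pi_t\lambda_t\,dt+\bbE\int_0^T\ell_t\,dt=\detV .
\]
Applying the compensation formula to $\pi_t$ and to $\psi(\pi_t-q)$ finishes the
proof. (The product $\pi_t^+\lambda_t$ is bounded. So if $\ell$ is not integrable,
both sides of the lemma equal $+\infty$.)
\end{proof}

The same computation without expectations confirms that $\detV$ is the optimal
revenue of the deterministic model, attained by $\pi_t=q(t)$.

\section{Upper Bound Proofs}
\label{app:upper}

\subsection{Step 1: Proof of Lemma~\ref{lem:estimation}}

\emph{The event.} For $|s|\le1/2$ we have
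$\bbE e^{s(E_d-1)}=e^{-s}/(1-s)\le e^{s^2}$. Take $s=\pm\eps/2$ and put
$\theta=n\eps^2/2\ge2L$. Then
\[
\bbE\exp\big(\theta\,(|\bar E_i-1|/\eps-3)\big)\le2e^{\theta/2-3\theta}
\le2e^{-5L}\le\delta/16 .
\]
So (a) fails with probability at most $\delta/16$. Since
$\theta y^+\le e^{\theta y}$, we also get $\bbE Z_i\le\delta/(32L)$. By Markov's
inequality, (b) fails with probability at most $\delta/32$. The radii $B_i$ halve
from one epoch to the next, so (c) fails with probability at most
\[
\sum_{i\text{ late}}\frac{4B_i}{\beta}\,\bbE Z_i\le\frac{2\delta}{32L}
\le\frac\delta8 .
\]
By Doob's maximal inequality for the submartingale $e^{\eps(S_k-k)/2}$, (d) fails
with probability at most $e^{-m\eps^2/4}\le e^{-2L}\le\delta/4$. The four
probabilities sum to less than $\delta$.

\emph{The estimates.} On $\cG$ we have
$|\bar E_i-1|\le(3+Z_i)\eps\le3\eps+O(\gamma\log(1/\gamma))\le1/2$. By
\eqref{eq:model},
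\[
\bar E_i\,\hat g_i=\frac{\sum_dE_d}{\sum_dE_d/g(x_d)},
\]
with sums over the explorers of epoch $i$. This is a weighted harmonic mean of
values $g(x_d)$ with $|x_d-\gamma_i|\le\gamma$. On $[0,1]$ we have $|g'|\le\phi$
and $0\le g\le\phi$. Therefore
\[
|\hat g_i-g(\gamma_i)|\le\frac{\phi\gamma+\phi|\bar E_i-1|}{\bar E_i}
\le8\phi\eps(1+Z_i).
\]
For $i=0$ this reads $|\hat\alpha-\alpha|\le8\phi\eps\le A$, and then
$\alpha/2\le a\le\alpha$ by \eqref{eq:sizes}. For $i\ge1$, using
$1-\gamma_i\ge1/3$,
\begin{equation}
\label{eq:beta}
|\hat\beta_i-\beta|\le\frac{3|\hat g_i-g(\gamma_i)|+|\hat\alpha-\alpha|}{\gamma_i}
\le\frac{32\phi\eps(1+Z_i)}{\gamma_i}\le\frac29B_i(1+Z_i).
\end{equation}
This proves the lemma. \qed

\subsection{Step 2: Proof of Lemma~\ref{lem:low}}

The explorers contribute at most $(K+1)nP$. An early epoch has
$\gamma_i=O(\phi\eps/\beta)$, so all early epochs lie among the first
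$O(\kappa\eps m)$ customers. Each of these customers contributes at most
$P+\log m$.

In a late epoch, (c) gives $|\hat\beta_i-\beta|\le\beta/2$. Thus
$\hat\beta_i-B_i\ge\beta/4$ and $\hat\beta_i+B_i\le2\beta$, and so
$W_i=O(\kappa\eps/\gamma_i)$ by \eqref{eq:sizes}. By Lemma~\ref{lem:curve}(ii),
every non-explorer in this epoch pays
\[
p_d\ge\min\{p^*(x_d),P\}-\Delta_i,\qquad
\Delta_i:=W_i+\frac{A+B_i(1+Z_i)}{a}
=O\Big(\frac{\kappa\eps(1+Z_i)}{\gamma_i}\Big).
\]
This gives $\bar p(x_d)-p_d\le\Delta_i$ unless $x_d>X^*$ and $p^*(x_d)<0$. In that
case $1>e^{p^*(x_d)}\ge e(1-x_d)$, so $x_d>1/e$, and \eqref{eq:floor} gives
$p_d\ge0=\bar p(x_d)$. By (b), the late epochs therefore add at most
$\sum_i3\gamma_im\Delta_i=O(\kappa\eps mK)=O(\kappa\eps m\log m)$. \qed

\subsection{Step 3: Proof of Lemma~\ref{lem:sales}}

Let $d\le mX^*$. If $d$ is an explorer, Lemma~\ref{lem:curve}(i) gives
$e^{p_d-p^*(x_d)}\le1+\beta/\alpha$. A non-explorer in epoch $i$ pays either
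$f(x_d)\le p^*(x_d)$, or at most $p^*(x_d,\hat\alpha,\hat\beta_i)-W_i$ with
$\hat\beta_i>B_i$. In the second case $W_i\ge(A+B_i)/a$, and
Lemma~\ref{lem:curve}(ii) gives
\[
e^{p_d-p^*(x_d)}\le
\Big(1+\frac Aa\Big)\Big(1+\frac{B_i}{a}+\frac{B_iZ_i}{a}\Big)e^{-(A+B_i)/a}
\le1+\frac{B_iZ_i}{a}.
\]
The final bound holds in the first case too. Substitute these bounds in
\eqref{eq:clock}, and use (d) and $\bar E_i\le2$. For every integer
$0\le N\le mX^*$,
\[
\frac{mX^*}{T}\,\tau_N\le N+D,\qquad
D:=\eps m+2(K+1)n\,\frac\beta\alpha+\sum_{i=1}^K\frac{B_iZ_i}{a}\,S_{k_{i+1}} .
\]
Hence $\tau_N\le T$ whenever $N\le mX^*-D$, which means $d_T\ge mX^*-D-1$.

Finally, $B_i/a=O(\kappa\gamma\sqrt L/\gamma_i)$, and (d) gives
$S_{k_{i+1}}\le(3\gamma_i+\eps)m=O(\gamma_im\sqrt L)$. By (b), the last sum in $D$
is $O(\kappa\gamma mL\sum_iZ_i)=O(\kappa m^{2/3}K)$. So
$D=O(\eps m+\kappa m^{2/3}K)$. \qed

\section{Lower Bound Proofs}
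\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $s=\alpha+\beta$, $\beta_1=\beta$, $\beta_2=\beta+s$ and
$k=\lfloor(\alpha m/s)^{2/3}\rfloor$. A subscript $j\in\{1,2\}$ refers to the
market $(\alpha,\beta_j)$, and $R_j$ is the expected pseudo-regret there. It
suffices to bound $R_1+R_2$ below by a positive absolute constant times $k$.

\emph{Step 1 (The opening prices differ).} Let $b=2(1+\sqrt2)\in(9/2,5)$. The
equation for $X_j^*$ reads $X_j^*/(1-X_j^*)=b(\alpha+\beta_jX_j^*)/s$. For $j=1$
the right side is below $5$, so $X_1^*<5/6$. For $j=2$ it is at least
$2bX_2^*>9X_2^*$, so $X_2^*>8/9$. Therefore
\[
q_1(0)-q_2(0)=\log(X_2^*/X_1^*)>\log(16/15)>0.06 .
\]
By continuity there is $t_0\in(0,T]$, independent of $m$, such that
$q_1-q_2\ge0.06$ on $[0,t_0]$. For every price $p$ and every $t\le t_0$,
\begin{equation}
\label{eq:separation}
\psi(p-q_1(t))+\psi(p-q_2(t))\ge c_0:=\min\{\psi(0.03),\psi(-0.03)\}>0 .
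\end{equation}

\emph{Step 2 (The first $k$ sales look alike).} Let $Y_d$ be the left side of
\eqref{eq:model}. The times and prices of the first $k$ sales are a function of
$Y_1,\dots,Y_k$ and the policy's random seed, and the function is the same in both
markets. Let $Q_j$ be the joint law of these variables in market $j$. Under $Q_j$
the $Y_d$ are independent exponential variables with rates $mg_j(x_d)$. Put
$z_d=g_2(x_d)/g_1(x_d)-1\in[0,sk/(\alpha m)]$. Then
\[
\mathrm{KL}(Q_1\|Q_2)=\sum_{d\le k}\big(z_d-\log(1+z_d)\big)
\le\frac{s^2k^3}{2\alpha^2m^2}\le\frac12 .
\]
Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, gives
$\mathrm{TV}(Q_1,Q_2)\le1/2$.

\emph{Step 3 (Slow policies).} Let $H=\{\tau_k\le t_0\}$, and suppose that
$Q_1(H)<3/4$. Outside $H$ we have $X_t\le k/m$ on $[0,t_0]$. So
Lemma~\ref{lem:identity} gives
\[
R_1\ge\frac{m\beta}{4}\int_0^{t_0}e^{-q_1(t)}\big((r_1t-k/m)^+\big)^2\,dt .
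\]
Since $k/m\to0$, the right side grows linearly in $m$. It exceeds $k$ for
$m\ge m_0(\alpha,\beta)$. Also $R_2\ge0$.

\emph{Step 4 (All other policies).} Suppose that $Q_1(H)\ge3/4$, and let
$U_j=\mathbf 1_H\sum_{d\le k}\psi(p_d-q_j(\tau_d))$. Lemma~\ref{lem:identity}
gives $R_j\ge\int U_j\,dQ_j$, and \eqref{eq:separation} gives
$U_1+U_2\ge c_0k\mathbf 1_H$. Hence
\[
R_1+R_2\ge c_0k\int_H\min\{dQ_1,dQ_2\}
\ge c_0k\big(Q_1(H)-\mathrm{TV}(Q_1,Q_2)\big)\ge\frac{c_0k}{4}. \qedhere
\]
\end{proof}

\section{Auxiliary Results}
\label{app:aux}

Nothing in this appendix is used in the proofs of the two theorems. It explains
the form in which they are stated.

\begin{lemma}[The floor $0$ requires nonnegative optimal prices]
\label{lem:negative}
Suppose that $p^*$ is negative somewhere on $[0,X^*]$. Then there is
$c_1=c_1(\alpha,\beta,T)>0$ such that, for every $m$, every policy with
nonnegative prices satisfies $\bbP(\preg(T)\ge c_1m)\ge c_1/P$.
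\end{lemma}

For example, $\alpha=0.01$, $\beta=0.98$ and $T=2e$ give $X^*=1/2$ and
$p^*(0)=\log(0.04e)<0$.

\begin{proof}
The curve $p^*$ is concave and $p^*(X^*)=1$, so $p^*(0)<0$. Choose $u_0>0$ and
$t_0\in(0,T]$ such that $q(t)\le-u_0$ and $rt\le1/4$ on $[0,t_0]$. The function
$\chi(u)=e^{-u}\psi(u)$ is increasing for $u\ge0$. On $[0,t_0]$, the loss rate in
the proof of Lemma~\ref{lem:identity} satisfies
\[
\ell_t=me^{-q}\big[g(X_t)\chi(\pi_t-q)+\beta(X_t-rt)^2\big]
\ge m\min\{\alpha\chi(u_0)/2,\ \beta/16\},
\]
as one sees by treating $X_t\le1/2$ and $X_t>1/2$ separately. So
$\bbE[\preg(T)]\ge2c_1m$ for some $c_1>0$. The claim follows because
$\preg(T)\le mP$.
\end{proof}

\begin{remark}[Regret and pseudo-regret]
\label{rem:gap}
Under the policy $p_d=\bar p(x_d)$, sales form a Poisson process of rate $mX^*/T$
until their number exceeds $mX^*$. Thus $\bbE(mX^*-d_T)^+\le\sqrt m$. Inequality
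\eqref{eq:split} holds for any policy, and it gives
$\detV-\stochV\le\beta/\alpha+P\sqrt m$.
\end{remark}

\begin{remark}[Other readings of the margin]
\label{rem:convention}
Suppose that, when $a\le0$ or $\hat\beta_i\le B_i$, the algorithm posts an
arbitrary price between the floor and $\log(e+\phi T)$. On $\cG$ this affects only
early epochs, so Steps 1 and 2 are unchanged. In those epochs
$x_d=O(\kappa\eps)\le1/2$, and
\[
e^{p_d-p^*(x_d)}\le\frac{g(X^*)+\phi X^*}{g(x_d)}\le\frac{2\phi}{\alpha}.
\]
By (d), $D$ grows by $O(\kappa\eps m\phi/\alpha)$. The only effect on
\eqref{eq:main} is to multiply the term $P\sqrt L$ by $\phi/\alpha$. That term has
no factor $\log m$, so \eqref{eq:original} still holds for all large $m$.
\end{remark}

\begin{remark}[The term $P\sqrt L$ is needed]
\label{rem:large}
Take the floor $0$, $\alpha=\beta=1/2$, $\phi=1$ and $\log T=L=\sqrt m$, and let
$m$ be large. Then $1-X^*\le2e/T$, so $\detV\ge mP-O(m)$. Consider the epoch with
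$\eps/2<\gamma_i\le\eps$. It has $B_i\ge144$, and $Z_i\le1$ on $\cG$, so
\eqref{eq:beta} gives $\hat\beta_i<B_i$. Its $\Omega(\eps m)$ customers pay
nothing, and nobody pays more than $P$. On $\cG$ the pseudo-regret is therefore
$\Omega(\eps mP)=\Omega(m^{17/12})$, whereas \eqref{eq:original} would give
$O(m^{7/6}\log m)$.
\end{remark}

\end{document}
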